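# Semiparametric Spatial Point Processes with Unknown Clustering: Sharp Conditions for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the parametric part of a semiparametric intensity when the points may be clustered in an unknown way. For non-Poisson patterns in a window of area $N$, Lin, Park, Zahasky and Kang (2024) proved asymptotic normality when the intensity is log-linear and the nuisance function is estimated faster than $N^{-1/4}$. We remove both restrictions. Let the nuisance function have Hölder smoothness $s$ in $q$ variables. For smooth increasing links and each nondegenerate order of orthogonality $r$, we construct an estimator that is asymptotically normal when
$$(1+s/q)^{r-1}(1+2s/q)>2 .$$
It uses no sample splitting, and its linear expansion requires only integrable pair correlation. When the next order carries strictly less information, no estimator has the same limit under less smoothness. For a target covariate with finitely many levels, we also determine the minimax rate below the threshold.

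## 1 Introduction

### 1.1 Background and motivation

Studies of spatial point patterns often ask how one covariate affects the intensity of events after adjusting for others. Lin et al. (2024) proposed a model in which the target effect is parametric, the nuisance effect is nonparametric, and a known link combines the two. They derived the efficiency bound for Poisson patterns. They also adapted double machine learning (Chernozhukov et al., 2018) by splitting the pattern with random thinning.

The thinned parts of a clustered pattern are dependent. For this reason their main limit theorem (Theorem 4) treats non-Poisson patterns only for a log-linear intensity and a kernel estimator of the nuisance function. It also requires a nuisance error of $o_p(N^{-1/4})$. Their bound for the kernel estimator gives this rate only with more than $q+1$ derivatives and with integrable cumulants beyond order $p+q+1$, where $p$ is the dimension of the target. They conjectured that normality extends to other links under further restrictions on the dependence.

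For independent data, the $N^{-1/4}$ requirement can be relaxed. The projected scores of Waterman and Lindsay (1996) are orthogonal to the first $r$ nuisance derivatives. With sample splitting, orthogonality of order $r$ tolerates a nuisance error of $o_p(N^{-1/(2r+2)})$ (Mackey et al., 2018; Bonhomme et al., 2024). Escanciano and Terschuur (2026) study its cost in variance at order two. Robins et al. (2017) remove higher-order bias with U-statistics at several resolutions. Balkus et al. (2026) give conditions under which random folds remain valid for correlated units. To our knowledge, no existing result determines how much smoothness is needed when the clustering is unknown.

### 1.2 Our contributions

Our first contribution is an estimator for general links and non-Poisson patterns (Theorem 4). At order $r=1$ it has the limit distribution found by Lin et al. and needs only $s>q/2$. The dependence enters only through their pairwise condition and a central limit theorem for the score at the true parameters. This answers their question about general links, though with a different estimator. Higher orders reach every $s>0$ for links such as the logistic.

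Our second contribution is a matching impossibility result (Theorem 2). The critical values of $s/q$ for $r=1,2,3$ are
$$\tfrac12,\qquad \tfrac{\sqrt{17}-3}{4}\approx0.281,\qquad 0.197\ldots,$$
and they behave like $(\log 2)/r$ for large $r$.

Third, when the target covariate has $r+1$ levels and the link is nondegenerate, we show that the minimax rate is $N^{-\min(1/2,\rho_r)}$ (Theorems 3 and 4), where
$$\rho_r=1-\frac{1}{(1+\alpha)^{r-1}(1+2\alpha)},\qquad \alpha=\frac sq. \tag{1}$$

The new device in the estimator is to impose each orthogonality condition at a different nuisance estimate, with higher derivatives assigned to coarser estimates. The resulting remainder is that of classical Abel–Gontcharoff interpolation (Davis, 1963). The lower bounds use mixtures of bumps, as in Robins et al. (2009). They rest on a multiscale form of Bartlett's (1964) observation that clustering and random heterogeneity can produce the same process.

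Section 2 gives the model and Section 3 the lower bounds. Section 4 defines the estimator, Section 5 states its asymptotic properties, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Semiparametric Spatial Point Processes

We observe a point process $X$ in a window $A_n\subset\mathbb R^2$ of area $N\to\infty$. The covariates $y_u\in\mathcal Y$ and $z_u\in\mathcal Z=[0,1]^q$ are known throughout the window. As in Lin et al. (2024), the intensity is
$$\lambda(u;\theta,\eta)=\Lambda\{y_u;\theta,\eta(z_u)\},\qquad \Lambda(y;\theta,\gamma)=\Psi\{\tau_\theta(y),\gamma\},$$
and the pseudo-log-likelihood is
$$\ell(\theta,\eta)=\sum_{u\in X}\log\lambda(u;\theta,\eta)-\int\lambda(u;\theta,\eta)\,du .$$
Spatial sums and integrals run over $A_n$.

Let $\Theta\subset\mathbb R^p$ be a closed ball and $\Gamma$ a compact interval. Let $\Theta_0$ and $\Gamma_0$ be a closed ball and a closed interval of positive size in their interiors. Fix $s>0$ and $L>\max_{\gamma\in\Gamma}|\gamma|$. The true value $(\theta^*,\eta^*)$ lies in
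$$\mathcal T=\{(\theta,\eta):\theta\in\Theta_0,\ \eta(\mathcal Z)\subset\Gamma_0,\ \|\eta\|_{C^s}\le L\},$$
where $C^s$ is the Hölder space. A point of $\mathcal T$ is *interior* if all three constraints hold strictly.

Fix $L_g>0$. The class $\mathcal P_n$ consists of all processes with such an intensity whose pair correlation function $g$ satisfies
$$\sup_u\int|g(u,v)-1|\,dv\le L_g. \tag{2}$$
This is condition (A4) of Lin et al., in the form their proofs use. The law of $X$ and its parameters may change with $n$, so results that hold along every sequence in $\mathcal P_n$ are uniform. Constants $c,C>0$ depend neither on $n$ nor on the law.

Write $\tilde X(du)=X(du)-\lambda(u;\theta^*,\eta^*)du$. For a bounded intensity, (2) and the inequality $2|h(u)h(v)|\le h(u)^2+h(v)^2$ give
$$E\Big(\int h\,d\tilde X\Big)^2\le C\int h^2du \tag{3}$$
for every nonrandom $h$.

**Assumption 1** (Regularity conditions).

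- (A1) *(Link)* $\Lambda$ is infinitely differentiable in $(\theta,\gamma)\in\Theta\times\Gamma$. It and each of its derivatives are bounded uniformly in $y$. Moreover $\Lambda\ge c$ and $\partial_\gamma\Lambda\ge c$.
- (A2) *(Covariates)* For $u$ uniform on $A_n$, the pair $(y_u,z_u)$ has law $f_n(y,z)\mu(dy)dz$, where $\mu$ is a fixed measure, $\int f_n(y,z)\mu(dy)\ge c$ and $\int\|f_n(y,\cdot)\|_{C^s}\mu(dy)\le C$.
- (A3) *(Separation)* For each $\epsilon>0$, the quantity $N^{-1}\int\{\lambda(u;\theta,\eta)-\lambda(u;\theta^*,\eta^*)\}^2du$ is bounded away from zero. The bound is uniform over large $n$, $(\theta^*,\eta^*)\in\mathcal T$, $\theta\in\Theta$ with $|\theta-\theta^*|\ge\epsilon$, and measurable $\eta:\mathcal Z\to\Gamma$.

We write $\langle h\rangle_z=\int h(y)f_n(y,z)\mu(dy)$. This operation is known to the investigator.

**Definition 1** (Projected score). The score of order $r\ge1$ is
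$$\psi_r(y,z;\theta,\gamma)=\frac{\partial_\theta\Lambda+\sum_{i=1}^r\nu_i\,\partial_\gamma^i\Lambda}{\Lambda},$$
where the vectors $\nu_i(z;\theta,\gamma)\in\mathbb R^p$ solve $\langle\psi_r\,\partial_\gamma^i\Lambda\rangle_z=0$ for $i=1,\dots,r$. Evaluating at the true parameters, put
$$W_r=\frac1N\int\psi_r\,d\tilde X,\qquad S_r=\frac1N\int\psi_r\psi_r^\top\lambda\,du,\qquad \Sigma_r=N\operatorname{var}(W_r).$$

The matrices $S_1$ and $\Sigma_1$ are the sensitivity and covariance matrices of Lin et al., divided by $N$. Since $\psi_r$ is a projection residual, $S_{r+1}\preceq S_r$.

**Assumption 2** (Nondegeneracy at order $r$).

- (B1) The eigenvalues of $(\langle\partial_\gamma^i\Lambda\,\partial_\gamma^j\Lambda/\Lambda\rangle_z)_{1\le i,j\le r}$ are at least $c$ for all $z,\theta,\gamma$.
- (B2) The eigenvalues of $S_r$ are at least $c$ throughout $\mathcal T$.

For $r=1$, condition (B1) follows from Assumption 1.

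**Assumption 3** (Normality of the true score). The eigenvalues of $\Sigma_r$ are bounded away from zero, and $N^{1/2}\Sigma_r^{-1/2}W_r\to_d\mathcal N(0,I)$.

This assumption involves only a nonrandom bounded function summed over $X$. Given the eigenvalue bound, it holds if the factorial cumulants of every order satisfy the integrability condition (K3) of Lin et al., because the $m$th cumulant of $N^{1/2}W_r$ is then $O(N^{1-m/2})$. Sufficient mixing and moment conditions are given by Biscio and Waagepetersen (2019).

**Definition 2.** An estimator $\check\theta_n$ is *normal of order $r$* if
$$N^{1/2}\Sigma_r^{-1/2}S_r(\check\theta_n-\theta^*)\to_d\mathcal N(0,I) \tag{4}$$
along every sequence in $\mathcal P_n$ that satisfies Assumption 3.

**Example 1** (Log-linear intensity). If $\Lambda=\exp(\theta^\top y+\gamma)$, then $\psi_1=y-\langle ye^{\theta^\top y}\rangle_z/\langle e^{\theta^\top y}\rangle_z$. The score is free of the nuisance function, so higher orders are not needed.

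**Example 2** (Logistic intensity). Let $\Lambda=\lambda_{\max}x$ with $x=\operatorname{expit}(\theta y+\gamma)$, where $\theta$ is scalar, $0\notin\Theta$ and $\theta y+\gamma<0$. Let $f_n=f\ge c$ satisfy (A2), and let $\mu$ have bounded support with at least $r+1$ points. Then (A1) holds, and (A3) holds because $y$ varies given $z$.

The derivative $\partial_\gamma^i\Lambda$ is $x(1-x)$ times a polynomial in $x$ of exact degree $i-1$. Hence (B1) holds at order $r+1$. Also, $\psi_r/(1-x)$ is $\theta^{-1}\operatorname{logit}x$ plus a polynomial of degree less than $r$. Its $r$th derivative does not vanish on $(0,1/2)$, so it has at most $r$ zeros there. It is therefore not orthogonal to the polynomial whose roots are its sign changes. It follows that $S_r>S_{r+1}\ge0$, and (B2) follows by compactness. If the support of $\mu$ is infinite, all of this holds for every $r$.

## 3 Lower Bounds under Unknown Clustering

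The same resolutions appear in the lower bounds and in the estimator. For $j=0,\dots,r-1$, let $k_j$ be the largest power of $2^q$ not exceeding $N^{(1-\rho_r)(1+\alpha)^j}$, and put $\delta_j=k_j^{-\alpha}$. Divide $\mathcal Z$ into $k_j$ equal cubes, called *cells of level $j$*. These partitions are nested. Since $k_{j+1}\delta_j\asymp k_j$ and $\delta_{r-1}^2\asymp k_{r-1}/N$,
$$\frac{k_j}{N}\prod_{i=0}^{j-1}\delta_i\asymp N^{-\rho_r},\qquad \delta_{r-1}\prod_{i=j}^{r-1}\delta_i\asymp\frac{k_j}N\qquad(0\le j<r). \tag{5}$$

Fix a smooth $b\ge0$ supported in $(-1,1)^q$ whose integer translates sum to one. Put $b_{j,\iota}(z)=b(k_j^{1/q}z-\iota)$ for $\iota\in\mathbb Z^q$. For independent uniform angles $\xi=(\xi_{j,\iota})$, define
$$V_j(z)=\sum_\iota b_{j,\iota}(z)\cos\xi_{j,\iota},\qquad \omega_j(z)=EV_j(z)^2\ge2^{-q-1}.$$
Take $\kappa\in(0,1]$, possibly depending on $n$. Put $d_j=\kappa\delta_j$ for $j<r$, $d_r=d_{r-1}$, and
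$$\varepsilon=d_0\cdots d_r\asymp\kappa^{r+1}N^{-\rho_r}.$$

Choose an interior point $(\theta_0,\eta_0)$ with intensity $\lambda_0$, a unit vector $h$, and nonrandom functions $a_0,\dots,a_r$ with
$$\|a_j\|_\infty+\delta_{r-1}\|a_j\|_{C^s}\le C. \tag{6}$$
We compare the parameters
$$\theta^\pm=\theta_0\pm\varepsilon h,\qquad \eta^\pm=\eta_0+\sum_{j=0}^{r-1}d_jV_j\pm d_r\sum_{j=0}^ra_j\prod_{i=0}^{j-1}d_i\prod_{i=j}^{r-1}\frac{V_i}{\omega_i}. \tag{7}$$
Write $\Lambda^\pm(\xi)=\Lambda\{y;\theta^\pm,\eta^\pm(z)\}$ and $\Delta=E(\Lambda^+-\Lambda^-)/2$. Functions of $(y,z)$ are also regarded as functions of $u$.

**Proposition 1** (Exchanging trend for clustering). *Suppose (A1) and (A2) hold. There is $\kappa_0>0$ such that the following statements hold for $\kappa\le\kappa_0$ and large $n$, with constants free of $\kappa$.*

*(i) With derivatives evaluated at $(\theta_0,\eta_0(z))$,*
$$\Delta/\varepsilon=h^\top\partial_\theta\Lambda+\sum_{j=0}^ra_j\,\partial_\gamma^{r+1-j}\Lambda+O(\delta_0).$$

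*(ii) There are coupled copies $\xi^+,\xi^-$ of $\xi$ and a random function $R=\lambda_0+O(\delta_0)$ with the following property. Conditionally on $\xi^\pm$, the Cox process directed by $R\pm\Delta$ belongs to $\mathcal P_n$, has intensity $\Lambda^\pm(\xi^\pm)$, and satisfies*
$$|g(u,v)-1|\le C\kappa^2\sum_{j=0}^{r-1}\frac{k_j}N\,I\big(|z_u-z_v|_\infty\le2k_j^{-1/q}\big). \tag{8}$$

*(iii) Under Assumption 2, every sequence of these conditional laws satisfies Assumption 3.*

The two mixtures thus differ only through $\Delta$, and the functions $a_j$ can remove $r+1$ nuisance directions from $\Delta$. This leads to two lower bounds. Both allow randomized estimators, so they cover every splitting scheme.

**Theorem 2** (Necessary smoothness). *Suppose Assumptions 1 and 2 hold, (B1) also holds at order $r+1$, and $S_r-S_{r+1}\not\to0$ at some interior point. If*
$$(1+s/q)^{r-1}(1+2s/q)\le2,$$
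*then no estimator is normal of order $r$, however small $L_g>0$ is.*

**Theorem 3** (Minimax lower bound). *Suppose (A1) and (A2) hold, $\mu$ is supported on $r+1$ points, and (B1) holds at order $r+1$. Then, for some $c>0$,*
$$\liminf_n\ \inf_{\check\theta_n}\ \sup_{P\in\mathcal P_n}P\big\{|\check\theta_n-\theta^*|\ge cN^{-\min(1/2,\rho_r)}\big\}\ge\tfrac14 .$$

**Remark** (Comparison with independent data). Take $r=2$ and $1/4<s/q\le(\sqrt{17}-3)/4$. The usual nonparametric rate $N^{-s/(2s+q)}$ then meets the $o(N^{-1/6})$ requirement of Mackey et al. (2018). Theorem 2 nevertheless rules out the corresponding limit under clustering.

**Remark** (Spatially local dependence). Suppose $q=2$ and $z_u$ is essentially the rescaled location, in the sense that $|N^{1/2}z_u-u|\le C$. With $\kappa=\kappa_0N^{-\epsilon/4}$, inequality (8) gives $|g(u,v)-1|\le C(1+|u-v|)^{-2-\epsilon}$. The proof of Theorem 3 then yields a lower bound of order $N^{-\rho_r-(r+1)\epsilon/4}$ under this pointwise decay.

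## 4 Staggered Orthogonal Estimation for Spatial Point Processes

### 4.1 The staggered score

The points $\{z_u:u\in X\}$ have intensity $Nm^*$, where
$$m^*(z)=\langle\Lambda\{\cdot\,;\theta^*,\eta^*(z)\}\rangle_z .$$
The function $m^*$ is bounded in $C^s$ and can be estimated without knowing $\theta^*$. We use it as the nuisance parameter.

Let $H(z;\theta,\cdot)$ be the inverse of the increasing map $\gamma\mapsto\langle\Lambda(\cdot\,;\theta,\gamma)\rangle_z$ on $\Gamma$, and put
$$F(y,z;\theta,x)=\Lambda\{y;\theta,H(z;\theta,x)\}.$$
The true intensity is $F\{y_u,z_u;\theta^*,m^*(z_u)\}$. We write $F^{(i)}$ for derivatives in $x$ and omit arguments that are held fixed. Let $\chi$ be a smooth function that equals one on $\Gamma_0$ and is supported in the interior of $\Gamma$.

**Definition 3** (Staggered score). For $t=(t_0,\dots,t_{r-1})$, let
$$\phi(y,z;\theta,t)=\chi\{H(z;\theta,t_0)\}\,\frac{\partial_\theta F(t_0)+\sum_{i=1}^r\tilde\nu_iF^{(i)}(t_0)}{F(t_0)},$$
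where the vectors $\tilde\nu_i(z;\theta,t)$ solve
$$\langle\phi\,F^{(r-j)}(t_j)\rangle_z=0,\qquad j=0,\dots,r-1. \tag{9}$$
We set $\phi$, and products containing it, to zero where the cutoff vanishes or $H$ is undefined.

By the chain rule, $F^{(1)},\dots,F^{(r)}$ arise from $\partial_\gamma\Lambda,\dots,\partial_\gamma^r\Lambda$ through a bounded triangular matrix with bounded inverse. Also, $\partial_\theta F-\partial_\theta\Lambda$ is a multiple of $\partial_\gamma\Lambda$. Hence $\phi=\psi_r$ when $\theta=\theta^*$ and every $t_j=m^*(z)$.

By (B1), the linear system (9) has a uniformly bounded inverse on a tube $\max_j|t_j-t_0|\le c$. On this tube $\phi$ is smooth in $(\theta,t)$, with bounded derivatives. The estimates below lie in the tube for all large $n$.

### 4.2 Estimation procedure

*Step 1 (Nuisance estimates).* Let $\Pi_j$ be the kernel of the $L^2(\mathcal Z)$ projection onto functions that are polynomials of degree at most $s$ on each cell of level $j$. Compute
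$$\hat m_j(z)=\frac1N\sum_{u\in X}\Pi_j(z,z_u),\qquad j=0,\dots,r-1.$$
The mean $\bar m_j=E\hat m_j$ is the projection of $m^*$. Fix $C_0$ such that $\|m^*\|_\infty\le C_0$ and $\|\bar m_j-m^*\|_\infty\le C_0\delta_j$ throughout $\mathcal T$.

*Step 2 (Stabilization).* Put $K=2C_0+2$, $\hat t_{-1}=0$ and $\delta_{-1}=1$. On each cell $B$ of level $j$, set
$$\hat t_j=\begin{cases}\hat m_j&\text{if }\sup_B|\hat m_j-\hat t_{j-1}|\le K\delta_{j-1},\\ \hat t_{j-1}&\text{otherwise.}\end{cases}$$

*Step 3 (Initial estimate).* Let $\hat\eta_\theta(z)$ be the $\gamma\in\Gamma$ for which $\langle\Lambda(\cdot\,;\theta,\gamma)\rangle_z$ is closest to $\hat t_0(z)$. Let $\tilde\theta_n$ maximize $\ell(\theta,\hat\eta_\theta)$ over $\Theta$.

*Step 4 (Final estimate).* Let $\hat\theta_n$ be a zero, nearest to $\tilde\theta_n$, of
$$\hat U(\theta)=\frac1N\int\phi\{y_u,z_u;\theta,\hat t(z_u)\}\,\big[X(du)-F\{y_u,z_u;\theta,\hat t_{r-1}(z_u)\}\,du\big].$$
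If there is no zero in $\Theta$, put $\hat\theta_n=\tilde\theta_n$. Ties are broken measurably.

**Remark** (Why the conditions are staggered). Reusing the data to fit $k$ coefficients creates a bias of order $k/N$, as in the independent case (Newey and Robins, 2018). Under (9), the derivative of the score in $t_j$ is only of order $\delta_0\cdots\delta_{j-1}$. The bias from level $j$ is reduced by this factor, so each level can be finer than the one before. Equation (5) balances these biases against the Taylor remainder.

## 5 Asymptotic Framework

We now state the main result. Its expansion uses no information about the dependence beyond (2).

**Theorem 4** (Expansion and asymptotic normality of $\hat\theta_n$). *Suppose Assumptions 1 and 2 hold. For every $s>0$ and along every sequence in $\mathcal P_n$,*
$$\hat\theta_n-\theta^*=S_r^{-1}W_r+O_p(N^{-\rho_r})+o_p(N^{-1/2}). \tag{10}$$
*In particular, $\hat\theta_n$ is normal of order $r$ if*
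$$(1+s/q)^{r-1}(1+2s/q)>2. \tag{11}$$

Combining this theorem with Section 3 gives the following.

**Corollary 1** (Sharpness). *Suppose Assumptions 1 and 2 hold, and (B1) also holds at order $r+1$.*

*(i) If $S_r-S_{r+1}\not\to0$ at some interior point, an estimator that is normal of order $r$ exists if and only if (11) holds.*

*(ii) If the target covariate has $r+1$ levels, the minimax rate over $\mathcal P_n$ is $N^{-\min(1/2,\rho_r)}$, and $\hat\theta_n$ attains it.*

For $r=1$, condition (11) is $s>q/2$. For Poisson patterns $\Sigma_1=S_1$, so $\hat\theta_n$ then attains the efficiency bound of Lin et al. For any $s>0$, condition (11) holds once $r$ is large enough. In Example 2 with a continuous target covariate, root-$N$ normal estimation is therefore possible at every positive smoothness.

## 6 Discussion

We have extended asymptotic normality for non-Poisson patterns to general links and rough nuisance functions. We have also found the exact smoothness required under integrable pair correlation.

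Several questions remain. We do not show that the processes in our lower bounds have translation-invariant pair correlation, integrable higher cumulants, or the mixing rate assumed by Lin et al. Theorem 4 remains valid under such restrictions, but the best threshold may then be lower. Our results do not decide whether their thinned kernel estimator is itself normal for general links. Finally, we take the smoothness class as known, and we do not study estimation of $\Sigma_r$ or the use of $g$ to reduce the variance.

## References

Balkus, S. V., Laith, H. and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. *Biometrika* 51, 299–311.

Biscio, C. A. N. and Waagepetersen, R. (2019). A general central limit theorem and a subsampling variance estimator for α-mixing point processes. *Scandinavian Journal of Statistics* 46, 1168–1190.

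Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Davis, P. J. (1963). *Interpolation and Approximation.* Blaisdell.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Lin, X., Park, B., Zahasky, C. and Kang, H. (2024). Semiparametric spatial point processes. arXiv:2410.04359. Numbering follows the September 2025 version.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *International Conference on Machine Learning.* arXiv:1711.00342.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

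Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Higher order estimating equations for high-dimensional models. arXiv:1512.02174.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

# Supplementary Material

## S1 Proof of Main Theorems

For a cell $B$ of level $j$, put $A_B=\{u\in A_n:z_u\in B\}$. By (A2), $|A_B|\le CN/k_j$.

### S1.1 Proof of the coupling (Proposition 1)

Put $M=(\Lambda^++\Lambda^-)/2$ and $D=(\Lambda^+-\Lambda^-)/2$. At a fixed $(y,z)$, these are functions of at most $r2^q$ angles. Let $E_j$ denote integration over the angles of levels $j,\dots,r-1$, with $E_r$ the identity. Thus $\Delta=E_0D$.

*Step 1: The averages of $D$.* Regard $d_0,\dots,d_r$ in (7) as free variables near zero, with $\varepsilon=d_0\cdots d_r$. Then $E_jD$ is smooth in these variables, the values $a_i(z)$, the bump weights and the remaining angles. Its derivatives are bounded.

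If $d_r=0$, then $D=0$. If $d_i=0$ for some $j\le i<r$, then $\theta^+=\theta^-$. In that case $V_i$ is absent from the first sum in (7) and occurs exactly once in each surviving term of the second. Adding $\pi$ to all angles of level $i$ therefore exchanges $\eta^+$ and $\eta^-$, so $E_jD=0$.

Applying the fundamental theorem of calculus in each of $d_j,\dots,d_r$ gives
$$E_jD=d_j\cdots d_r\,D_j,\qquad 0\le j\le r, \tag{A.1}$$
where $D_j$ is an average of $\partial_{d_j}\cdots\partial_{d_r}E_jD$. In particular $D_j$ is smooth in the same variables, with bounded derivatives.

To evaluate $D_0$ at $d=0$, note that
$$\partial_{d_r}D\big|_{d_r=0}=d_0\cdots d_{r-1}\,h^\top\partial_\theta\Lambda+\sum_{j=0}^ra_j\prod_{i<j}d_i\prod_{i=j}^{r-1}\frac{V_i}{\omega_i}\,\partial_\gamma\Lambda,$$
with derivatives taken at $(\theta_0,\eta_0+\sum_id_iV_i)$. Differentiate once in each of $d_0,\dots,d_{r-1}$ at zero and take expectations. The $V_i$ are independent and $EV_i^2=\omega_i$, so
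$$D_0\big|_{d=0}=h^\top\partial_\theta\Lambda+\sum_{j=0}^ra_j\,\partial_\gamma^{r+1-j}\Lambda. \tag{A.2}$$
This proves (i).

*Step 2: The directing function.* Let $\xi^+$ be a copy of $\xi$, and let $G=(G_{j,\iota})$ be independent standard normal variables, independent of $\xi^+$. Put
$$\xi^-_{j,\iota}=\xi^+_{j,\iota}+\sigma_jG_{j,\iota}\pmod{2\pi},\qquad \sigma_j^2=\frac{d_{j+1}\cdots d_r}{d_j}\le1 .$$
Then $\xi^-$ is also uniform and independent of $G$. Conditional expectation from either family of angles to the other is the same operator $T$. It multiplies the Fourier coefficient at frequency $l=(l_0,\dots,l_{r-1})$ by $\exp(-\sum_j\sigma_j^2|l_j|^2/2)$. Define
$$\tilde M=(I+T)^{-1}M,\qquad \tilde D=(I-T)^{-1}(D-\Delta),$$
where the second inverse acts on functions of mean zero, and put
$$R=(\tilde M+\tilde D)(\xi^+)+(\tilde M-\tilde D)(\xi^-).$$
Then $E(R\mid\xi^\pm)=\{M\pm(D-\Delta)\}(\xi^\pm)$. Equivalently,
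$$E(R\pm\Delta\mid\xi^\pm)=\Lambda^\pm(\xi^\pm). \tag{A.3}$$

*Step 3: Bounds on $R$.* For a function of the angles, let $\|f\|_*=\sum_l(1+|l|)|\hat f(l)|$. This norm dominates $f$ and its first derivatives. Since the number of angles is bounded, it is in turn dominated by finitely many derivatives of $f$.

The operator $E_{j+1}-E_j$ retains the frequencies whose last nonzero block is $l_j$. On those frequencies, the multiplier of $(I-T)^{-1}$ is at most $C\sigma_j^{-2}$. By (A.1),
$$\|(E_{j+1}-E_j)\tilde D\|_*\le C\sigma_j^{-2}\|E_{j+1}D\|_*\le Cd_j .$$

Setting $d_j=\dots=d_r=0$ changes $M$ and its angular derivatives by $O(d_j)$, and removes all dependence on levels $j$ and higher. The multiplier of $(I+T)^{-1}$ is at most one, so also $\|(E_{j+1}-E_j)\tilde M\|_*\le Cd_j$.

The constant part of $R$ is $E_0M=\lambda_0+O(d_0)$. Hence $R=\lambda_0+O(d_0)$ uniformly, and $R\pm\Delta>0$ for large $n$.

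Only the components with index at least $j$ depend on the angles of level $j$. With either $\xi^+$ or $\xi^-$ held fixed, it follows that
$$\Big|\frac{\partial R(y,z)}{\partial G_{j,\iota}}\Big|\le C\sigma_jd_j\,I\{b_{j,\iota}(z)>0\},\qquad (\sigma_jd_j)^2=d_j\cdots d_r\le C\kappa^2\frac{k_j}N. \tag{A.4}$$
The last inequality uses (5).

*Step 4: Membership in $\mathcal P_n$.* For smooth functions of $G$, the Gaussian covariance inequality states that
$$|\operatorname{cov}(f,f')|\le\sum_i\|\partial_if\|_\infty\|\partial_if'\|_\infty .$$
For a Cox process, $\lambda(u)\lambda(v)\{g(u,v)-1\}$ is the covariance of the directing function. Thus (A.4) gives (8). By (A2), the integral of (8) over $v$ is at most $C\kappa^2$.

We have $\|V_j\|_{C^s}+\|V_j/\omega_j\|_{C^s}\le C/\delta_j$. Together with (6) and the product inequality
$$\|ff'\|_{C^s}\le C(\|f\|_\infty\|f'\|_{C^s}+\|f'\|_\infty\|f\|_{C^s}),$$
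this gives $\|\eta^\pm-\eta_0\|_{C^s}\le C\kappa$. Also $\|\eta^\pm-\eta_0\|_\infty\le C\delta_0$. For small $\kappa_0$, these bounds and (A.3) prove (ii).

*Step 5: The central limit theorem.* Fix a sign and a sequence of values of $\xi^\pm$. Let $\varphi=\varphi_n$ be nonrandom and uniformly bounded. Write $N^{-1/2}\int\varphi\,d\tilde X=Y_1+Y_2$, where
$$Y_1=N^{-1/2}\int\varphi\,\{X(du)-(R\pm\Delta)du\},\qquad Y_2=N^{-1/2}\int\varphi\,\{R-E(R\mid\xi^\pm)\}\,du .$$
Given $G$, the process is Poisson with intensity $\lambda_0+o(1)$. The conditional characteristic function of $Y_1$ at $x$ is therefore $\exp\{-x^2(2N)^{-1}\int\varphi^2\lambda_0\}+o(1)$, uniformly in $G$.

Split $Y_2$ into the contributions of the $k_0$ cells of level zero. Each such cell meets $O(k_j/k_0)$ bumps of level $j$. By (A.4), its contribution is a centered Lipschitz function of $G$ with squared Lipschitz constant at most
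$$\frac CN\sum_j\frac{k_j}{k_0}\Big(\frac N{k_j}\Big)^2\frac{k_j}N\le\frac C{k_0}.$$
Gaussian concentration bounds its $m$th absolute moment by $C_mk_0^{-m/2}$.

Groups of cells that are more than a fixed number of cells apart involve disjoint coordinates of $G$. Hence only $O(k_0)$ joint cumulants of order $m$ are nonzero, and the $m$th cumulant of $Y_2$ is $O(k_0^{1-m/2})$. Since $k_0\to\infty$, the sum $Y_1+Y_2$ is asymptotically normal along any subsequence on which the two variances converge. Finally, $\Sigma_r\succeq S_r\succeq cI$ for a Cox process. This proves (iii). ∎

### S1.2 Proof of necessary smoothness (Theorem 2)

Let $(\theta_0,\eta_0)$ be the interior point in the statement. Pass to a subsequence along which $S_r\to S$ and $S_{r+1}\to S'\ne S$ at this point. Choose a unit vector $h$ with $h^\top S'h<h^\top Sh$.

Take $a_j=h^\top\nu_{r+1-j}$, where the $\nu_i$ are the coefficients of $\psi_{r+1}$ at $(\theta_0,\eta_0(z))$. They are bounded in $C^s$ by (A1), (A2) and (B1) at order $r+1$, so (6) holds. Proposition 1(i) gives
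$$\Delta=\varepsilon\{\lambda_0h^\top\psi_{r+1}+o(1)\}.$$
Fix $\kappa_1\in(0,\kappa_0]$. The hypothesis says that $\rho_r\le1/2$. We can therefore choose $\kappa\le\kappa_1$ so that $N^{1/2}\varepsilon$ equals a constant $\epsilon_*>0$.

*Step 1: A bound for all tests.* Consider testing the sign in Proposition 1(ii). Revealing $\xi^+$ and $G$ can only help. The two laws are then Poisson, with log-likelihood ratio
$$\int\log\frac{R+\Delta}{R-\Delta}\,dX-2\int\Delta\,du .$$
Put $\upsilon^2=\lim\int\Delta^2/R\,du=\epsilon_*^2h^\top S'h$. Since $\Delta=O(N^{-1/2})$, the ratio has mean $\pm2\upsilon^2+o(1)$, variance $4\upsilon^2+o(1)$ and vanishing higher cumulants. These limits are uniform in the revealed variables. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-\upsilon)-o(1)$, where $\Phi$ is the standard normal distribution function.

*Step 2: A test from the estimator.* Suppose $\check\theta_n$ is normal of order $r$. By Proposition 1(iii), the limit (4) holds along every sequence of the conditional laws. It therefore holds uniformly in $\xi^\pm$.

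Under these laws $S_r\to S$, and (8) gives $\Sigma_r\preceq(1+C\kappa_1^2)S_r$. The test based on the sign of $h^\top S(\check\theta_n-\theta_0)$ thus has error probabilities summing to at most
$$2\Phi\Big\{-\epsilon_*\Big(\frac{h^\top Sh}{1+C\kappa_1^2}\Big)^{1/2}\Big\}+o(1).$$
Step 1 now forces $h^\top Sh\le(1+C\kappa_1^2)h^\top S'h$. This is false for small $\kappa_1$. ∎

### S1.3 Proof of the minimax lower bound (Theorem 3)

Take a constant $\eta_0$, any unit vector $h$, and a small fixed $\kappa$. We choose the $a_j$ so that $\Delta$ vanishes identically.

At each $z$ and each level, at most one bump is nonzero in each parity class of $\iota\in\mathbb Z^q$. Let $\mathbf b(z)$ collect the sums of the bumps over these classes, for all levels. It takes values in a compact product of simplices, and its derivatives of order $i$ are $O(k_{r-1}^{i/q})$.

By (A.1), $\Delta/\varepsilon=D_0$ is a smooth function of $(d,a,\mathbf b)$. We view it as a vector in $\mathbb R^{r+1}$, with one coordinate for each value of $y$. By (A.2), at $d=0$ it is affine in $a\in\mathbb R^{r+1}$ and free of $\mathbf b$. Its linear part is invertible by (B1) at order $r+1$.

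The implicit function theorem gives a solution $a(d,\mathbf b)$ of $D_0=0$ for all small $d$, with uniformly bounded derivatives. The functions $a_j\{d,\mathbf b(z)\}$ are bounded and have $C^s$ norm $O(k_{r-1}^{s/q})$, so they satisfy (6).

With $\Delta=0$, the two mixtures in Proposition 1(ii) are the same Cox process. Their target values are $2\varepsilon$ apart. Every estimator therefore has an error of at least $\varepsilon\asymp N^{-\rho_r}$ with probability at least $1/2$ under some law in $\mathcal P_n$.

For the parametric term, take the Poisson processes with parameters $(\theta_0\pm cN^{-1/2}h,\eta_0)$. Their Kullback–Leibler divergence is $O(c^2)$, so their total variation distance is at most $1/2$ for small $c$. Under one of them, the error is at least $cN^{-1/2}$ with probability at least $1/4$. ∎

### S1.4 Proof of asymptotic normality (Theorem 4)

We use the lemmas of Section S2. For $z$ in a cell $B$ of level $j$, write $e_j(z)=\sup_B|\hat m_j-\bar m_j|$.

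*Step 1: Consistency of $\tilde\theta_n$.* Define $\eta_\theta$ like $\hat\eta_\theta$, with $m^*$ in place of $\hat t_0$. Then $\eta_{\theta^*}=\eta^*$. The map defining both functions is Lipschitz in $\theta$ and in the value being matched. By Lemma 1(iii) at level zero,
$$\frac1N\sup_\theta|\ell(\theta,\hat\eta_\theta)-\ell(\theta,\eta_\theta)|\le\frac CN\sum_B(e_0+\delta_0)\{X(A_B)+|A_B|\},$$
where the sum is over cells of level zero. By (3), $EX(A_B)^2\le C(N/k_0)^2$. Lemma 1(i) and the Cauchy–Schwarz inequality show that the right side has mean $O\{(k_0/N)^{1/2}+\delta_0\}=o(1)$.

The process $N^{-1}\{\ell(\theta,\eta_\theta)-E\ell(\theta,\eta_\theta)\}$ tends to zero pointwise by (3). Its Lipschitz constant is $O_p(1)$, so the convergence is uniform. Since intensities are bounded above and below,
$$E\ell(\theta^*,\eta^*)-E\ell(\theta,\eta_\theta)\ge c\int\{\lambda(u;\theta,\eta_\theta)-\lambda(u;\theta^*,\eta^*)\}^2du .$$
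Condition (A3) gives $\tilde\theta_n-\theta^*\to_p0$.

*Step 2: Expansion of $\hat U$.* Restrict $\theta$ to a ball of small fixed radius around $\theta^*$, on which $m^*(z)$ is in the domain of $H(z;\theta,\cdot)$ for all $z$. Write $\hat U=U_1+U_2+U_3$, where
$$\begin{aligned}U_1(\theta)&=\frac1N\int\phi(\theta,\hat t)\,d\tilde X,\\ U_2(\theta)&=\frac1N\int\phi(\theta,\hat t)\{F(\theta^*,m^*)-F(\theta,m^*)\}\,du,\\ U_3(\theta)&=\frac1N\int\phi(\theta,\hat t)\{F(\theta,m^*)-F(\theta,\hat t_{r-1})\}\,du .\end{aligned}$$

Lemma 4 gives $\sup_\theta|U_3|=O_p(N^{-\rho_r})$.

In $U_1$, Lemma 5 lets us replace $\hat t$ by $\bar m=(\bar m_0,\dots,\bar m_{r-1})$ at a uniform cost of $O_p(N^{-\rho_r})$. Replacing $\theta$ by $\theta^*$ then costs $O_p(N^{-1/2})|\theta-\theta^*|$, by Lemma 2 applied to $\partial_\theta\phi$. Replacing each $\bar m_j$ by $m^*$ costs $O_p(\delta_0N^{-1/2})$, by (3). What remains is $W_r$.

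For $U_2$, orthogonality gives $N^{-1}\int\psi_r\,\partial_\theta F(\theta^*,m^*)^\top du=S_r$. Stabilization and Lemma 1 give
$$\int\max_j|\hat t_j-m^*|\,dz\le C\int(e_0+\delta_0)\,dz=o_p(1).$$
Taylor's theorem now yields, uniformly on the ball,
$$|\hat U(\theta)-W_r+S_r(\theta-\theta^*)|\le C|\theta-\theta^*|^2+o_p(1)|\theta-\theta^*|+O_p(N^{-\rho_r})+o_p(N^{-1/2}). \tag{A.5}$$

*Step 3: The zero of $\hat U$.* By (3), $W_r=O_p(N^{-1/2})$. By (A.5) and (B2), the continuous map $\theta\mapsto\theta+S_r^{-1}\hat U(\theta)$ sends the ball $|\theta-\theta^*|\le1/\log N$ into itself with probability tending to one. Brouwer's theorem then gives a zero of $\hat U$ in this ball.

By Step 1, the zero nearest to $\tilde\theta_n$ is consistent. Substituting it in (A.5) first gives $|\hat\theta_n-\theta^*|=O_p(N^{-1/2}+N^{-\rho_r})$, and then gives (10). Condition (11) is equivalent to $\rho_r>1/2$, in which case Assumption 3 gives (4). ∎

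## S2 Proof of Auxiliary Lemmas

Assumptions 1 and 2 are in force throughout this section.

### S2.1 The stabilized nuisance estimates

Call a cell of level $j$ *good* if $e_i\le\delta_i$ on it for all $0\le i\le j$. We regard $\mathcal Z$ as a good cell of level $-1$. The *parent* of a cell is the cell of the preceding level that contains it.

Call a vector $t$ *admissible* if $|t_j-t_{j-1}|\le K\delta_{j-1}$ for $0\le j<r$, with $t_{-1}=0$. Admissible vectors form a bounded convex set, which contains $\hat t(z)$ by construction. For large $n$, this set lies in the tube of Section 4.1.

**Lemma 1** (Nuisance errors).

*(i) $Ee_j(z)^2\le Ck_j/N$.*

*(ii) On a good cell of level $j\ge0$, $\hat t_j=\hat m_j$. On a good cell of level $j\ge-1$, $|\hat t_j-m^*|\le(C_0+1)\delta_j$.*

*(iii) On a cell of level $j$ whose parent is good, $|\hat t_j-m^*|\le C(e_j+\delta_j)$.*

*Proof.* Expand $\hat m_j-\bar m_j$ in an orthonormal polynomial basis of the cell. The basis functions are $O(k_j^{1/2})$, and each coefficient has variance $O(1/N)$ by (3). This proves (i).

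Statement (ii) holds at level $-1$. Suppose it holds at level $j-1$, and take a cell of level $j$ with a good parent. There $|\bar m_j-\hat t_{j-1}|\le(2C_0+1)\delta_{j-1}$. Thus $\hat m_j$ is accepted whenever $e_j\le\delta_{j-1}$, which proves (ii) at level $j$.

On the same cell, if $\hat m_j$ is accepted, the error of $\hat t_j$ is at most $e_j+C_0\delta_j$. If it is rejected, then $e_j>\delta_{j-1}$ and the error is at most $(C_0+1)\delta_{j-1}$. This proves (iii). ∎

### S2.2 A maximal inequality from second moments

**Lemma 2** (Smooth families). *Let $\zeta$ range over a fixed convex body in $\mathbb R^m$. Suppose $\varphi(u;\zeta)$ is nonrandom and smooth in $\zeta$, and that its derivatives of orders $0,\dots,m$ are bounded by $\bar\varphi(u)$. Then*
$$E\sup_\zeta\Big|\int\varphi(u;\zeta)\,\tilde X(du)\Big|^2\le C\int\bar\varphi^2du .$$

*Proof.* By the Sobolev embedding theorem, the squared supremum is at most
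$$C\sum_{|i|\le m}\int\Big|\int\partial_\zeta^i\varphi\,d\tilde X\Big|^2d\zeta .$$
Take expectations and apply (3). ∎

### S2.3 Structure of the staggered score

Fix $z,\theta,t$ and put $\beta(x)=\langle\phi(\cdot,z;\theta,t)\,F(\cdot,z;\theta,x)\rangle_z$.

**Lemma 3** (Abel–Gontcharoff remainder). *For $1\le j\le r$,*
$$\beta^{(r+1-j)}(x)=\int_{[0,1]^j}\prod_{i=0}^{j-1}(x_{i+1}-t_i)\,\beta^{(r+1)}(x_0)\,dw, \tag{A.6}$$
*where $x_j=x$ and $x_i=t_i+w_i(x_{i+1}-t_i)$. For $0\le j<r$, with $x_j=t_j$,*
$$\partial_{t_j}\phi=\int_{[0,1]^j}\prod_{i=0}^{j-1}(x_{i+1}-t_i)\,\Xi_j(y,z;\theta,t,x_0)\,dw. \tag{A.7}$$
*Here $\Xi_j$ is nonrandom and smooth in $(\theta,t,x_0)$, with bounded derivatives.*

*Proof.* Condition (9) says that $\beta^{(r-i)}(t_i)=0$. Hence
$$\beta^{(r-i)}(x)=(x-t_i)\int_0^1\beta^{(r+1-i)}\{t_i+w_i(x-t_i)\}\,dw_i,$$
and (A.6) follows by induction.

For $j=0$, equation (A.7) holds with $\Xi_0=\partial_{t_0}\phi$. For $j\ge1$, the variable $t_j$ enters $\phi$ only through the $\tilde\nu_i$. Let
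$$J_{li}=\langle F^{(r-l)}(t_l)F^{(i)}(t_0)/F(t_0)\rangle_z$$
be the matrix of the system (9). Differentiating (9) in $t_j$ gives
$$\sum_iJ_{li}\,\chi\,\partial_{t_j}\tilde\nu_i=-I(l=j)\,\beta^{(r+1-j)}(t_j).$$
Therefore
$$\partial_{t_j}\phi=-\beta^{(r+1-j)}(t_j)\sum_i(J^{-1})_{ij}\,\frac{F^{(i)}(t_0)}{F(t_0)} .$$
Substituting (A.6) proves (A.7). ∎

We extend $\Xi_j$ to all $(t,x_0)$ by multiplying it by a fixed smooth cutoff in $t_i-t_0$ and $x_0-t_0$. For large $n$, this does not affect (A.7) at admissible $t$.

### S2.4 Rate of the plug-in bias

**Lemma 4** (Plug-in bias). *On the ball used in Step 2 of Section S1.4, $E\sup_\theta|U_3(\theta)|\le CN^{-\rho_r}$.*

*Proof.* We have $U_3=\int\{\beta(m^*)-\beta(\hat t_{r-1})\}\,dz$, where $\beta$ is formed at $t=\hat t(z)$. Put $\epsilon=|m^*(z)-\hat t_{r-1}(z)|$. Equation (A.6) with $j=r$, together with admissibility, gives
$$|\beta(m^*)-\beta(\hat t_{r-1})|\le C\epsilon^2\prod_{i=0}^{r-2}(\epsilon+\delta_i). \tag{A.8}$$

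If the finest cell containing $z$ is good, then $\epsilon\le C\delta_{r-1}$. By (5), the bound (A.8) is $O(N^{-\rho_r})$.

Otherwise, let $j$ be the first level with $e_j(z)>\delta_j$. Lemma 1(iii) and admissibility give $\epsilon\le Ce_j$. Lemma 1(ii) at level $j-1$ and admissibility give $\epsilon\le C\delta_{j-1}$. Thus (A.8) is at most $Ce_j^2\prod_{i=0}^{j-1}\delta_i$. By Lemma 1(i) and (5), the sum of these quantities over $j$ has mean $O(N^{-\rho_r})$. All bounds are uniform in $\theta$. ∎

### S2.5 Rate of the overfitting error

**Lemma 5** (Overfitting error).
$$E\sup_{\theta\in\Theta}\Big|\frac1N\int\{\phi(\theta,\hat t)-\phi(\theta,\bar m)\}\,d\tilde X\Big|\le CN^{-\rho_r}.$$

*Proof.* We pass from $\bar m$ to $\hat t$ one level at a time.

*Step 1: Intermediate estimates.* For $-1\le j<r$, define a vector $t^{[j]}$ on each cell of level $j$. Its coordinates $i\le j$ are $\hat t_i$. Its coordinates $i>j$ are $\bar m_i$ if the cell is good, and $\hat t_j$ otherwise. Then $t^{[-1]}=\bar m$ and $t^{[r-1]}=\hat t$. Each $t^{[j]}$ is admissible by Lemma 1(ii) and the choice of $K$.

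Fix a cell $B$ of level $j\ge0$, and let $\bar e_B$ be the value of $e_0+\dots+e_j$ on $B$. The vectors $t^{[j]}$ and $t^{[j-1]}$ agree in the coordinates below $j$. We claim that
$$\sup_B|t^{[j]}-t^{[j-1]}|\le C\bar e_B. \tag{A.9}$$
There are three cases.

- If $B$ is good, the only difference is $\hat m_j-\bar m_j$, in coordinate $j$.
- If the parent is good and $B$ is not, the differences are $\hat t_j-\bar m_i$ for $i\ge j$. They are $O(e_j+\delta_j)$ by Lemma 1(iii), and $\delta_j<e_j$.
- If the parent is not good, the differences all equal $\hat t_j-\hat t_{j-1}$. Their size is at most $K\delta_{j-1}$, and $\delta_{j-1}\le\delta_i<e_i$ for some $i<j$.

*Step 2: The error on one cell.* On $B$, all coordinates of $t^{[j]}$ and $t^{[j-1]}$ lie in the space $\mathcal V_B$ spanned by the polynomials of degree at most $s$ and by $\bar m_0,\dots,\bar m_{r-1}$. This space is nonrandom and has bounded dimension.

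Integrate (A.7) along the segment from $t^{[j-1]}$ to $t^{[j]}$, which consists of admissible vectors. This writes $\phi(\theta,t^{[j]})-\phi(\theta,t^{[j-1]})$ as a sum over $l=j,\dots,r-1$ of averages of functions of the form
$$v_0(z)\cdots v_l(z)\,\Xi_l\{y,z;\theta,t(z),x_0(z)\}. \tag{A.10}$$
Here $v_i=x_{i+1}-t_i$ for $i<l$, and $v_l=t_l^{[j]}-t_l^{[j-1]}$.

Each $x_i$ is a convex combination of $t_i,\dots,t_l$ with weights free of $z$. Hence every $v_i$, every $t_i$ and $x_0$ belong to $\mathcal V_B$. Admissibility gives $|t_i|,|x_0|\le rK$, and $|v_i|\le C\delta_i$ for $i<l$. By (A.9), $|v_l|\le C\bar e_B$.

Let $Z_B$ be the supremum of the absolute integral of (A.10) over $A_B$ against $\tilde X$. The supremum runs over $l$, $\theta$, and all choices in $\mathcal V_B$ with $\sup_B|v_i|\le1$ and $\sup_B|t_i|,\sup_B|x_0|\le rK$.

By Auerbach's lemma, $\mathcal V_B$ with the supremum norm has a basis of unit vectors whose coordinate functionals have norm one. In this basis, the functions (A.10) belong to a smooth family indexed by $\Theta$ times a fixed box, with uniformly bounded derivatives. Lemma 2 gives
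$$EZ_B^2\le C|A_B|\le CN/k_j .$$
Rescaling the $v_i$, we obtain
$$\sup_\theta\Big|\int_{A_B}\{\phi(\theta,t^{[j]})-\phi(\theta,t^{[j-1]})\}\,d\tilde X\Big|\le C\,\bar e_BZ_B\prod_{i=0}^{j-1}\delta_i .$$

*Step 3: Summation.* Lemma 1(i) gives $E\bar e_B^2\le Ck_j/N$. By the Cauchy–Schwarz inequality, $E(\bar e_BZ_B)\le C$, whatever the dependence between the two factors. Summing over the $k_j$ cells and dividing by $N$ bounds the contribution of level $j$ by
$$C\,\frac{k_j}N\prod_{i=0}^{j-1}\delta_i .$$
This is $O(N^{-\rho_r})$ by (5). Summing over $j=0,\dots,r-1$ completes the proof. ∎
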